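\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\cut}{\mathcal{P}}
\newcommand{\OWA}{\mathrm{OWA}_{\triangle}}
\DeclareMathOperator{\err}{err}

\title{Outlier-Resistant Hierarchical Clustering with OWA-based Linkages
and the Breakdown of the Lance--Williams Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a linkage resistant if, whenever $b$ arbitrary points are added to a
dataset, the dendrogram still displays all the isolated clusters of the original
data, up to one common set of $O(b)$ points. We prove that a linkage based on
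Ordered Weighted Averaging (OWA), with weights that asymptotically span the
quantile levels from $p$ to $q$, is resistant if and only if $1/2<p\le q<1$.
Thus, the upper quartile of the pairwise distances gives a resistant linkage,
whereas under their median, one outlier can misplace almost half of the data.
We also show that no linkage defined by the Lance--Williams formula, or by any
other function of the same arguments, is resistant. The positive result needs no
knowledge of $b$ and no assumptions on the number, sizes, or dimension of the
clusters.
\end{abstract}

\section{Introduction}

Cluster analysis looks for groups in unlabelled data. Agglomerative methods
(e.g., \cite{Mullner}) build a tree of such groups, the \textit{dendrogram}, by
repeatedly joining the two clusters that a \textit{linkage function} deems the
nearest.

Most linkages in common use are given by the Lance--Williams update formula
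\cite{LanceWilliams}. Another class, due to Yager \cite{Yager2000}, applies an
OWA operator \cite{Yager1988} to all the distances between two clusters.
Gagolewski, Cena, James, and Beliakov \cite{GCJB} showed that, for weights
generated by coefficient sequences, the two classes share only the single,
complete, and average linkages. They also gave conditions that rule out
dendrogram inversions.

This raises the question of what is gained by leaving the Lance--Williams class.
The natural hope is robustness \cite{CenaGagolewski}, because OWA operators
include medians, quantiles, and trimmed means. However, a robust aggregate need
not yield a robust dendrogram. The algorithm starts from singletons, where there
is nothing to trim, and it never undoes a merge. An early mistake can therefore
cause further ones.

In this paper, we determine when it cannot. We call a linkage
\textit{resistant} if $b$ arbitrary outliers can misplace only $O(b)$ points in
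total, over all the isolated clusters at all scales. Our main results are as
follows.

\begin{itemize}
\item An OWA-based linkage whose weights span the quantile levels from $p$ to
$q$ is resistant if and only if $1/2<p\le q<1$. For quantiles and trimmed means
in this range, the worst-case loss per outlier is $1/((2p-1)(1-q))$ up to an
absolute constant factor.
\item No Lance--Williams linkage is resistant, whatever its coefficients. The
same holds for all nonlinear update formulae: each of them either fails on clean
data or is broken by a single outlier.
\end{itemize}

\noindent
Hence, OWA-based linkages have a provable advantage over the whole classical
family, but the median and the symmetrically trimmed means do not share it.

The sensitivity to added points of flat partitions obtained from the classical
linkages was studied in \cite{Hennig,Ackerman}, and the recovery of clusters by
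general update formulae on clean data in \cite{Dreveton}. Earlier remedies for
noise change the algorithm. Some are supported by experiments, such as the Genie
correction \cite{Genie}, and some by guarantees for random samples
\cite{ChaudhuriDasgupta,Klutchnikoff}.

For arbitrary outliers, the closest results are those of Balcan, Blum, and
Vempala \cite{BBV} and of Balcan, Liang, and Gupta \cite{BLG}; see also
\cite{BalcanLiang}. The algorithm in \cite{BLG} applies a median test to counts
of shared neighbours. It classifies all the good points correctly and also
tolerates some corrupted pairs. On the other hand, it must be told the noise
level, it requires all the clusters to be large, and it takes $O(n^{\omega+1})$
time, where $\omega$ is the matrix multiplication exponent. Our guarantee holds
for the unmodified agglomerative procedure and for all noise levels at once, and
it is attained in $O(n^2\log n)$ time. We are not aware of an earlier guarantee
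of this kind for any linkage.

Sections~\ref{sec:hier} and~\ref{sec:classes} set up the notation.
Section~\ref{sec:owa} characterises the resistant OWA-based linkages, and
Section~\ref{sec:lw} deals with update formulae. Section~\ref{sec:other} treats
the more general clusters of \cite{BBV}, and shows that the average linkage does
resist outliers in metric spaces if the clusters are separated by a fixed margin.
Section~\ref{sec:conclusion} lists some open problems.

\section{Hierarchical Agglomerative Clustering and Outliers}\label{sec:hier}

Let $\X$ be a set of $n$ points with a semimetric $\rho$, i.e., a symmetric,
nonnegative function that vanishes exactly on the diagonal. We call $\X$
\textit{Euclidean} if it is isometric to a subset of some $\mathbb{R}^k$. Every
finite ultrametric space is Euclidean \cite{Lemin}. Moreover, any symmetric
assignment of real numbers to the pairs of distinct points becomes Euclidean
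once a large enough constant is added to it. Indeed, after rescaling, we get a
small perturbation of a regular simplex, and the Gram matrix of the edges at one
vertex stays positive definite.

The agglomerative procedure starts from the singletons. In each step, it merges
two current clusters $U,V$ with the smallest linkage value $d(U,V)$, where
$d(\{x\},\{y\})=\rho(x,y)$. All our results hold no matter how ties are broken.
Every cluster that appears in the process, including the singletons, is called a
\textit{node}.

For $t\ge0$, let $\cut_t$ be the partition at the first moment when all the
intercluster distances exceed $t$, or $\{\X\}$ if the procedure ends before that.
The merges made and the nodes present up to this moment are said to be
\textit{below $t$}. Even if there are inversions, every merge below $t$ has
$d(U,V)\le t$, and any distinct $N,N'\in\cut_t$ have $d(N,N')>t$.

\begin{definition}
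A nonempty set $C\subseteq Y\subseteq\X$ is \textit{isolated in $Y$} (at level
$t$) if:
\[
\rho(x,y)\le t<\rho(x,z)\qquad\text{for all } x,y\in C,\ z\in Y\setminus C.
\]
\end{definition}

This is the one-cluster version of the well-structured partitions of
\cite{FisherVanNess}. Nothing is assumed about the distances within
$Y\setminus C$. Isolated clusters may be nested, and each has its own level.

\begin{definition}\label{def:resistant}
A linkage is \textit{$K$-resistant} if for every dataset $\X$, every resulting
dendrogram, and every set of \textit{outliers} $B\subseteq\X$, there is a set
$E\supseteq B$ with $|E|\le K|B|$ and the following property. For each
$C\not\subseteq E$ that is isolated in $\X\setminus B$, some node $N$ fulfils:
\[
N\setminus E=C\setminus E.
\]
A linkage is \textit{resistant} if it is $K$-resistant for some $K<\infty$.
\end{definition}

The algorithm does not know $B$, and the distances that involve outliers are
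arbitrary. Our negative results use only one cluster and its error:
\[
\err(C)=\min_{N\text{ a node}}
\big(|C\setminus N|+|N\setminus(C\cup B)|\big).
\]
For a $K$-resistant linkage, $\err(C)\le K|B|$ whenever $C$ is isolated in
$\X\setminus B$. (If $C\subseteq E$, take a singleton from $C$ as $N$.)

\section{Linkage Classes}\label{sec:classes}

\subsection{Update Formulae}

We say that $d$ is defined by an \textit{update formula} if, after $U$ and $V$
are merged, the distance to every other cluster $Z$ is set to:
\begin{equation}\label{eq:update}
d(Z,U\cup V)=f\big(d(Z,U),\,d(Z,V),\,d(U,V),\,|U|,\,|V|,\,|Z|\big).
\end{equation}
Here, $f$ is any real function that is invariant under exchanging the roles of
$U$ and $V$. It need not be continuous or monotone. The Lance--Williams formula
\cite{LanceWilliams} is the special case:
\[
f(u,v,h,n_u,n_v,n_z)=\alpha_u u+\alpha_v v+\beta h+\gamma|u-v|,
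\]
where the coefficients may depend on $n_u,n_v,n_z$.

\subsection{OWA-based Linkages}

A \textit{weighting triangle} $\triangle=(c_{i,m})_{1\le i\le m}$ consists of
nonnegative numbers with $\sum_i c_{i,m}=1$ for every $m$. It defines the
operator:
\[
\OWA(d_1,\dots,d_m)=\sum_{i=1}^m c_{i,m}\,d_{[i]},
\qquad d_{[1]}\le\dots\le d_{[m]}.
\]
Note that, unlike in \cite{GCJB}, the inputs are sorted increasingly. The
\textit{OWA-based linkage} $d_\triangle(U,V)$ is the value of $\OWA$ on the
$m=|U||V|$ distances between $U$ and $V$.

Let $\ell_m$ and $r_m$ be the smallest and the greatest $i$ with $c_{i,m}>0$.
Then:
\begin{equation}\label{eq:sandwich}
d_{[\ell_m]}\le d_\triangle(U,V)\le d_{[r_m]}.
\end{equation}

\begin{definition}
A weighting triangle has \textit{span} $[p,q]$ if $\ell_m/m\to p$ and
$r_m/m\to q$ as $m\to\infty$.
\end{definition}

\begin{remark}
A span exists whenever $c_{i,m}=Q(i/m)-Q((i-1)/m)$ for a nondecreasing
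quantifier $Q$ with $Q(0)=0$ and $Q(1)=1$. Namely, $p=\inf\{x:Q(x)>0\}$ and
$q=\inf\{x:Q(x)=1\}$. It also exists for every triangle that fulfils the
no-inversion condition of \cite{GCJB}; see Corollary~\ref{cor:inversion}.

The single, average, and complete linkages have spans $[0,0]$, $[0,1]$, and
$[1,1]$, respectively. The \textit{$p$-quantile linkage}, where
$\ell_m=r_m=\lceil pm\rceil$, has span $[p,p]$. It is also known as the
proportional link linkage, and its dendrogram can be computed in $O(n^2\log n)$
time and $O(n^2)$ space \cite{DayEdelsbrunner}. Below, ``median'' always refers
to the median of the pairwise distances, and not to the WPGMC method.
\end{remark}

\section{OWA Linkages and Outliers}\label{sec:owa}

Here is our main result.

\begin{theorem}\label{thm:main}
Let $\triangle$ have span $[p,q]$. Then $d_\triangle$ is resistant if and only
if:
\[
\tfrac12<p\le q<1.
\]
The same is true if only Euclidean datasets are considered.
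\end{theorem}

We prove each direction in a quantitative form, in Theorems~\ref{thm:suf}
and~\ref{thm:nec}.

\subsection{Sufficiency}

The exceptional set can be described explicitly. Given a dendrogram,
$B\subseteq\X$, and $\delta\in(0,1]$, let:
\[
H_\delta(B)=\bigcup\big\{N:\ N\text{ is a node and }|N\cap B|\ge\delta|N|\big\}.
\]

\begin{theorem}\label{thm:suf}
Let $1/2<p\le q<1$ and $m_0\ge1$. Assume that
$\lceil pm\rceil\le\ell_m\le r_m\le\lceil qm\rceil$ for all $m\ge m_0$, and put:
\[
\mu=\max\Big\{\sqrt{2-2p},\,1-\tfrac1{m_0}\Big\},\qquad
\sigma=\max\Big\{\sqrt q,\,1-\tfrac1{m_0}\Big\},\qquad
\delta=(1-\mu)(1-\sigma).
\]
Then $d_\triangle$ is $(1/\delta)$-resistant. More precisely, let
$E=H_\delta(B)$. If $C\not\subseteq E$ is isolated in $\X\setminus B$ at level
$t$, then $N\setminus E=C\setminus E$ for some $N\in\cut_t$. For $m_0=1$, we
have:
\begin{equation}\label{eq:upper}
\frac1\delta=\frac{(1+\sqrt{2-2p})(1+\sqrt q)}{(2p-1)(1-q)}
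\le\frac{4}{(2p-1)(1-q)}.
\end{equation}
\end{theorem}

We need two lemmas. The first is the Hardy--Littlewood maximal inequality on a
tree.

\begin{lemma}\label{lem:max}
The set $H_\delta(B)$ contains $B$, is monotone in $B$, and has at most
$|B|/\delta$ points.
\end{lemma}

\begin{proof}
Singletons are nodes, so $B\subseteq H_\delta(B)$. Monotonicity is immediate. The
maximal nodes with $|N\cap B|\ge\delta|N|$ are disjoint and cover $H_\delta(B)$.
Summing over them gives the bound.
\end{proof}

The second lemma says that mistakes do not multiply. Given a split of $\X$ into
three disjoint, possibly empty sets $A,A',B$, we call a pair of points
\textit{crossing} if one is in $A$ and the other in $A'$. We write
$a_N=|N\cap A|$, $a'_N=|N\cap A'|$, and $b_N=|N\cap B|$. The number of crossing
pairs between $U$ and $V$ is thus $\chi(U,V)=a_Ua'_V+a'_Ua_V$.

\begin{lemma}\label{lem:minority}
Let $0<\mu<1$ and $0<\delta\le(1-\mu)/2$. Assume that every merge of $U$ and $V$
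below $t$ fulfils at least one of the conditions:
\begin{enumerate}
\item[(a)] $\chi(U,V)\le\frac12\mu^2|U||V|$,
\item[(b)] $\chi(U,V)<|U||V|\le1/(1-\mu)$.
\end{enumerate}
Then every node $N$ below $t$ that meets $A\setminus H_\delta(B)$ satisfies:
\begin{equation}\label{eq:pure}
|N\setminus A|<\frac{\delta}{1-\mu}\,|N|\le\frac{|N|}2.
\end{equation}
The same holds with $A'$ in place of $A$. In particular, no node below $t$ meets
both $A\setminus H_\delta(B)$ and $A'\setminus H_\delta(B)$.
\end{lemma}

\begin{proof}
Let $\kappa=\mu/(1-\mu)$. Call a node $N$ \textit{clean} if
$a_N+a'_N>\mu|N|$, or equivalently $b_N<(1-\mu)|N|$. If $N$ is not clean, then
$a_N+a'_N\le\kappa b_N$. We shall see that all the nodes below $t$ satisfy:
\begin{equation}\label{eq:invariant}
\min\{a_N,a'_N\}\le\kappa b_N.
\end{equation}

\smallskip\noindent\textit{Claim.}
Let $U$ and $V$ be merged below $t$ and let both satisfy \eqref{eq:invariant}.
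If $U$ is clean and $a_U\ge a'_U$, then $a'_{U\cup V}\le\kappa b_{U\cup V}$.

\smallskip
By \eqref{eq:invariant}, $a'_U\le\kappa b_U$, so it suffices to show that
$a'_V\le\kappa b_V$. This holds if $V$ is not clean, and it follows from
\eqref{eq:invariant} if $a_V\ge a'_V$. In the remaining case, $V$ is clean and
$a_V<a'_V$. Then:
\[
2\chi(U,V)=(a_U+a'_U)(a_V+a'_V)+(a_U-a'_U)(a'_V-a_V)>\mu^2|U||V|,
\]
so (a) fails and (b) must hold. However, a clean node with at most $1/(1-\mu)$
points does not meet $B$. Hence, \eqref{eq:invariant} gives $U\subseteq A$ and
$V\subseteq A'$, i.e., $\chi(U,V)=|U||V|$. This contradicts (b) and proves the
Claim.

\smallskip
Now \eqref{eq:invariant} follows by induction. It holds for singletons. If
neither $U$ nor $V$ is clean, then their union is not clean either, and so it
satisfies \eqref{eq:invariant}. Otherwise, the Claim applies, possibly after
exchanging $U$ with $V$ and $A$ with $A'$.

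Finally, fix $x\in A\setminus H_\delta(B)$. Every node $N$ containing $x$ has
$b_N<\delta|N|$ and is therefore clean. If such a node also has
$a'_N\le\kappa b_N$, then:
\[
|N\setminus A|=a'_N+b_N\le\frac{b_N}{1-\mu}<\frac{\delta}{1-\mu}|N|,
\]
which is \eqref{eq:pure} and implies $a_N\ge a'_N$. By the Claim, the inequality
$a'_N\le\kappa b_N$ then passes to the parent of $N$, provided that the parent is
below $t$. As it holds for $N=\{x\}$, it holds for all the nodes below $t$ that
contain $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
By Lemma~\ref{lem:max}, $B\subseteq E$ and $|E|\le|B|/\delta$. Let $C$ be
isolated in $\X\setminus B$ at level $t$, and put $A=C$ and
$A'=\X\setminus(C\cup B)$. Every crossing pair is at a distance greater than $t$.

Consider a merge below $t$, with $m=|U||V|$. By \eqref{eq:sandwich}, at least
$\ell_m$ of the distances are at most $t$, and so $\chi(U,V)\le m-\ell_m$. For
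$m\ge m_0$, this is at most $(1-p)m\le\mu^2m/2$, which gives (a). For $m<m_0$, we
get (b), because $m_0\le1/(1-\mu)$. Since $\sigma>1/2$,
Lemma~\ref{lem:minority} applies. Thus, every $N\in\cut_t$ that meets
$C\setminus E$ fulfils:
\begin{equation}\label{eq:good}
N\setminus E\subseteq C\qquad\text{and}\qquad|N\cap C|>\sigma|N|.
\end{equation}

It remains to show that there is only one such $N$. Suppose that $N'$ is another,
and let $m=|N||N'|$. More than $\sigma^2m\ge qm$ pairs in $N\times N'$ lie within
$C$. If $m\ge m_0$, their number is therefore at least $\lceil qm\rceil\ge r_m$.
If $m<m_0$, then $|N\setminus C|<(1-\sigma)|N|<1$, and likewise for $N'$, so all
the $m$ pairs lie within $C$. In both cases, \eqref{eq:sandwich} yields
$d_\triangle(N,N')\le t$, contrary to the definition of $\cut_t$.
\end{proof}

\begin{example}
The upper quartile linkage, $p=q=3/4$, is $26$-resistant. Its dendrogram thus
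shows every isolated cluster up to $25$ misplaced good points per outlier.
\end{example}

The theorem also recovers the heights of the merges. Moreover, as $B$ can be
chosen freely, it says something about datasets with no designated outliers.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:suf}:
\begin{enumerate}
\item[(i)] If $\rho$ is an ultrametric on $\X\setminus B$, then for all $t\ge0$
and $x,y\notin E$, the points $x$ and $y$ share a cluster of $\cut_t$ if and only
if $\rho(x,y)\le t$.
\item[(ii)] If $\rho$ is a metric, then for all $x$ and $R\ge0$, the ball
$\{y:\rho(x,y)\le R\}$ differs from some node in at most
$|\{y:R<\rho(x,y)\le3R\}|/\delta$ points.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), each closed ball of radius $t$ in $\X\setminus B$ is isolated at level
$t$. In (ii), let $B$ be the annulus. The ball is then isolated in
$\X\setminus B$ at level $2R$, so it differs from some node only within $E$.
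\end{proof}

\subsection{Necessity}

\begin{theorem}\label{thm:nec}
The following statements hold already for Euclidean datasets. In each of them,
$C$ denotes a cluster isolated in $\X\setminus B$.
\begin{enumerate}
\item[(i)] If $\triangle$ has span $[p,q]$ with $p\le1/2$ or $q=1$, then for
every $\varepsilon>0$, there is a dataset with $|B|\le\varepsilon n$ and
$\err(C)\ge n/4$.
\item[(ii)] If $\ell_m\le\lceil m/2\rceil$ for all $m$, or $r_m=m$ for all $m$,
then there are arbitrarily large datasets with $|B|=1$ and $\err(C)\ge n/4$. In
the former case, we can even have $\err(C)\ge(n-3)/2$.
\item[(iii)] If $\triangle$ has span $[p,q]\subset(1/2,1)$ and $d_\triangle$ is
$K$-resistant, then:
\[
K\ge\frac{pq}{(2p-1)(1-q)}.
\]
\end{enumerate}
\end{theorem}

Since $pq>1/4$, part (iii) shows that \eqref{eq:upper} is optimal up to an
absolute constant factor. Part (ii) covers the median, the symmetrically trimmed
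and winsorised means, and both families of weights generated by coefficient
sequences in \cite{GCJB}, which have $r_m=m$ and $\ell_m=1$, respectively.

The next lemma reduces the proof to counting. Let $\X$ be split into sets $C$,
$D$, and $B$, where the distances are yet to be chosen. The crossing pairs are
now those between $C$ and $D$. Call a merge of $U$ and $V$ \textit{admissible} if
at least $\ell_{|U||V|}$ pairs in $U\times V$ are not crossing.

\begin{lemma}\label{lem:realise}
Assume that a sequence of admissible merges leads from the singletons to:
\begin{enumerate}
\item[(a)] the partition $\{\X\}$, or
\item[(b)] a partition $\{M,M',Z\}$ with $M'\subseteq C$, $Z\subseteq D$, and
$|M\cap C|\,|M'|<r_{|M||M'|}$.
\end{enumerate}
Then there is a Euclidean distance on $\X$ for which $C$ is isolated in
$\X\setminus B$ and the algorithm makes exactly these merges. In case (b), it
merges $M$ with $Z$ next, and:
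\begin{equation}\label{eq:three}
\err(C)\ge\min\{|M\cap C|,\,|M'|,\,|Z|\}.
\end{equation}
\end{lemma}

\begin{proof}
Adding a constant to all the distances changes neither the isolated clusters nor
the run of the algorithm. By Section~\ref{sec:hier}, we may thus assign arbitrary
real values to the pairs.

Let $J$ be the number of the given merges, and let $w$ be the smallest positive
weight $c_{i,m}$ with $m\le n^2$. Put $\theta=w/3$ and $\eta=\theta^{J+1}$. A
pair that first comes together in the $j$-th merge gets the value $\eta$ if it is
crossing, and $-\theta^j$ if it is not. In case (b), each remaining pair gets $0$
if it lies within $C$, $\eta$ if it is in $M\times Z$, and $1$ otherwise. The
values within $C$ are at most $0$ and the crossing ones are positive. Hence, $C$
is isolated.

Suppose that the first $j-1$ merges went as planned. The pair of clusters planned
for step $j$ is admissible, so its linkage value is at most
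$-w\theta^j+\eta\le-2\theta^{j+1}$. Between any other two current clusters, all
the values are at least $-\theta^{j+1}$. Thus, step $j$ goes as planned too.

In case (b), we then have $d_\triangle(M,Z)=\eta$, $d_\triangle(M',Z)=1$, and
$d_\triangle(M,M')\ge w>\eta$, because fewer than $r_{|M||M'|}$ values in
$M\times M'$ are $0$ and the others are $1$. So, $M$ is merged with $Z$. Every
node now misses all of $M'$, misses all of $M$, or contains $Z$. This gives
\eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We use the following \textit{alternating sequence} of merges. First, join the
$b$ outliers into one cluster. Then add single points to it, from $C$ and from
$D$ in turn, starting with $C$. When a point of $C\cup D$ is added to a cluster
of size $m$, exactly $\lfloor(m+b)/2\rfloor$ pairs are not crossing. The merge is
therefore admissible whenever:
\begin{equation}\label{eq:alternate}
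b\ge2\ell_m-m.
\end{equation}

\smallskip\noindent\textit{Parts (i) and (ii), lower end.}
Given $n$, put $b=\max_{m\le n}(2\ell_m-m)\ge1$. We have $b=o(n)$ if $p\le1/2$,
and $b=1$ if $\ell_m\le\lceil m/2\rceil$ for all $m$. Let
$|C|=\lceil(n-b)/2\rceil$ and $|D|=\lfloor(n-b)/2\rfloor$. By
\eqref{eq:alternate}, the alternating sequence can be continued until it exhausts
$\X$, and Lemma~\ref{lem:realise}(a) applies. Each node has
$|N\cap C|\le|N\cap D|+1$. Hence, $\err(C)\ge|C|-1\ge(n-b-2)/2$, which suffices
for large $n$.

\smallskip\noindent\textit{Parts (i) and (ii), upper end.}
Let $M$ consist of $s$ points of $C$ and of $b$ outliers, let $M'$ consist of
the other $s$ points of $C$, and let $Z=D$ have $s$ points. None of these sets
contains a crossing pair, so each can be built by admissible merges. Put
$m=(s+b)s$. If $r_m=m$, then $s^2<r_m$ already for $b=1$. If $q=1$, assume that
$\varepsilon\le1$ and take $b=\lceil\varepsilon s\rceil$. Then
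$s^2\le m/(1+\varepsilon)<r_m$ and $b\le\varepsilon n$ for large $s$. In both
cases, \eqref{eq:three} gives $\err(C)\ge s\ge n/4$.

\smallskip\noindent\textit{Part (iii).}
Fix $p'\in(p,1)$ and $q'\in(1/2,q)$. Take $b$ so large that $\ell_m\le p'm$ and
$r_m>q'm$ for all $m\ge b$, and put:
\[
k=\Big\lfloor\frac{1-p'}{2p'-1}\,b\Big\rfloor,\qquad
s=\Big\lfloor\frac{q'}{1-q'}\,(b+k)\Big\rfloor\ge k.
\]
Follow the alternating sequence until $k$ points from each of $C$ and $D$ have
been added. Condition \eqref{eq:alternate} holds throughout, as
$m\le b+2k\le b/(2p'-1)$. Next, add $s-k$ further points of $C$, one at a time.
These merges are admissible too, because the fraction of noncrossing pairs is at
least $(b+k)/(b+2k)\ge p'$. Call the resulting cluster $M$, and note that
$|M\cap C|=s\le q'|M|$.

Finally, build $M'\subseteq C$ and $Z\subseteq D$ from $s$ new points each.
Lemma~\ref{lem:realise}(b) yields $Kb\ge\err(C)\ge s$. As $b\to\infty$, the ratio
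$s/b$ tends to $p'q'/((2p'-1)(1-q'))$. It remains to let $p'\to p$ and $q'\to q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $[p,q]\subset(1/2,1)$, apply Theorem~\ref{thm:suf} with a slightly smaller
$p$, a slightly greater $q$, and a large enough $m_0$. Otherwise,
Theorem~\ref{thm:nec}(i) shows that $\err(C)\le K|B|$ fails for every $K$.
\end{proof}

\subsection{Inversion-Free Dendrograms}

As observed in \cite{GCJB}, a dendrogram has no inversions if, for all vectors
$\boldsymbol u$ and $\boldsymbol v$:
\begin{equation}\label{eq:noinv}
\OWA(\boldsymbol u,\boldsymbol v)\ge
\min\{\OWA(\boldsymbol u),\OWA(\boldsymbol v)\}.
\end{equation}
Every quantile linkage fulfils \eqref{eq:noinv}: if the fraction of entries not
exceeding $t$ is less than $p$ in both vectors, then the same is true of their
concatenation. Among the resistant linkages, there is asymptotically no other
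choice.

\begin{corollary}\label{cor:inversion}
Every triangle that fulfils \eqref{eq:noinv} has a span. Its linkage is resistant
if and only if this span is a single point of $(1/2,1)$.
\end{corollary}

\begin{proof}
The least number of ones in a binary vector of length $m$ that makes $\OWA$
positive is $k_m=m-r_m+1$. The least number that makes it equal to $1$ is
$m-\ell_m+1$. By \eqref{eq:noinv}, both sequences are subadditive, so a span
$[p,q]$ exists by Fekete's lemma.

By Theorem~\ref{thm:main}, it is enough to show that $q<1$ implies $p=q$. If
$q<1$, then $k_{m+1}>k_m$ for infinitely many $m$. For such an $m$, let
$\boldsymbol u$ consist of $k_m$ ones and $m-k_m$ zeros, and let
$v=\OWA(\boldsymbol u)\in(0,1]$. The $k_m$ greatest entries of
$(\boldsymbol u,v)$ get zero weights. Hence, $\OWA(\boldsymbol u,v)$ is $v$ times
a single weight, and \eqref{eq:noinv} forces this weight to be $1$. Thus,
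$\ell_{m+1}=r_{m+1}$ infinitely often, and so $p=q$.
\end{proof}

\section{The Lance--Williams Formula and Outliers}\label{sec:lw}

We now show that Theorem~\ref{thm:suf} has no counterpart among the update
formulae.

\begin{theorem}\label{thm:lw}
Let $d$ be defined by any update formula \eqref{eq:update}. Then at least one of
the following holds:
\begin{enumerate}
\item[(i)] for some dataset $\X$, a cluster isolated in $\X$ is not a node;
\item[(ii)] for every $s\ge2$, there is a dataset with $n=3s$ and $|B|=1$ in
which a cluster $C$ isolated in $\X\setminus B$ has $\err(C)\ge s-1$.
\end{enumerate}
In particular, $d$ is not resistant. For the Lance--Williams formula, the
datasets can be taken Euclidean.
\end{theorem}

By a \textit{block} with heights $0<h_2<\dots<h_k$, we mean a set
$\{x_1,\dots,x_k\}$ with $\rho(x_i,x_j)=h_j$ for $i<j$. The datasets below are
disjoint unions of blocks, whose heights are all distinct and smaller than all
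the distances between the blocks. Suppose that each update made so far has
satisfied:
\begin{equation}\label{eq:internal}
\min\{u,v\}\le f(u,v,h,n_u,n_v,n_z)\le\max\{u,v\}.
\end{equation}
Then each linkage value lies between the smallest and the greatest distance
between the two clusters. While this lasts, the algorithm assembles the blocks
point by point, in the order of the heights, and the updates involved have
$0<h<\min\{u,v\}$.

Property \eqref{eq:internal} is known as space conservation. For the
Lance--Williams formula, its link to well-structured data was studied in
\cite{ChenVanNess}. We need a version for arbitrary $f$.

\begin{lemma}\label{lem:internal}
If statement (i) of Theorem~\ref{thm:lw} is false, then \eqref{eq:internal} holds
whenever $0<h<\min\{u,v\}$.
\end{lemma}

\begin{proof}
We use induction on $n_u+n_v+n_z$. Let $\varphi=f(u,v,h,n_u,n_v,n_z)$. Take
blocks $U,V,Z$ of sizes $n_u,n_v,n_z$ with heights less than $h$, and one more
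point $y$. Let $\rho$ be equal to $h$ on $U\times V$, to $u$ on $U\times Z$, and
to $v$ on $V\times Z$. Let $y$ be at a distance $g>h$ from all the points of $Z$,
and $g'>h$ from all the points of $U\cup V$.

While the blocks are being assembled, each update involves three clusters with
fewer than $n_u+n_v+n_z$ points in total, so the induction hypothesis applies.
Next, $U$ is merged with $V$. Three clusters remain, with $d(Z,U\cup V)=\varphi$
and $d(Z,\{y\})=g$.

If $\varphi>\max\{u,v\}$, choose $g=g'$ strictly between these two numbers. Then
$U\cup V\cup Z$ is isolated, but it is not a node, as $g<\varphi$. If
$\varphi<\min\{u,v\}$, choose $g'=u$ and $\max\{\varphi,h\}<g<\min\{u,v\}$. Then
$Z\cup\{y\}$ is isolated, but it is not a node, as $\varphi<g$. Both cases
contradict the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lw}]
Assume that (i) is false, so that Lemma~\ref{lem:internal} applies. The idea is
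to place the outlier at the last position of a block that the formula does not
ignore.

Let $h_j=1-1/j$. Call an index $j\ge2$ \textit{active} if there are $u,v>3$ such
that:
\[
\varphi=f(u,v,h_j,j-1,1,1)\ne u.
\]
We also call the index $1$ active, with $u=4$ and $v=\varphi=5$. Let $i$ be the
greatest active index not exceeding $s$, and fix the corresponding
$u,v,\varphi$. By \eqref{eq:internal}, $3<\varphi\le\max\{u,v\}$. Choose $\psi$
strictly between $u$ and $\varphi$.

Let $M=\{x_1,\dots,x_s\}$ be a block with heights $h_2,\dots,h_s$, and let
$B=\{x_i\}$. Let $S$ and $T$ be blocks of $s$ points with heights in $(1,2)$ and
$(2,3)$, respectively. Put:
\[
\rho=\begin{cases}
u&\text{on }(M\setminus B)\times S,\\
v&\text{on }B\times S,\\
\psi&\text{on }M\times T,\\
u+v&\text{on }S\times T.
\end{cases}
\]
The algorithm assembles $M$ first, while the points of $S$ are still singletons.
The linkage value between such a point and $\{x_1,\dots,x_j\}$ is $u$ for $j<i$
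and $\varphi$ for $j=i$. It remains $\varphi$ for $j>i$, because these indices
are not active. Once $S$ and $T$ have been assembled too, we have:
\[
d(M,S)=\varphi,\qquad d(M,T)=\psi,\qquad d(S,T)=u+v>\max\{\varphi,\psi\}.
\]

If $u<\psi<\varphi$, then $C=(M\setminus B)\cup S$ is isolated in
$\X\setminus B$ at level $u$, but $M$ is merged with $T$. If $\varphi<\psi<u$,
then $C=(M\setminus B)\cup T$ is isolated at level $\psi$, but $M$ is merged with
$S$. In both cases, every node other than $\X$ misses at least $s-1$ points of
$C$, and $\X$ has $s$ points outside $C\cup B$. This proves (ii).

Finally, let $f$ be the Lance--Williams formula, and assume only that (i) is
false for Euclidean datasets. For $u=v$, the datasets in the proof of
Lemma~\ref{lem:internal} are ultrametric, and hence Euclidean. Moreover, the
induction then uses only updates whose first two arguments are equal. We thus
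still get $(\alpha_u+\alpha_v)u+\beta h=u$ for all $0<h<u$, i.e.,
$\alpha_u+\alpha_v=1$ and $\beta=0$. Such a formula commutes with adding a
constant to all the distances. Therefore, every dataset can be made Euclidean
without changing its nodes or its isolated clusters, and the above argument
applies.
\end{proof}

\section{Weaker and Stronger Cluster Separation}\label{sec:other}

\subsection{Strictly Separated Clusters}

The model in \cite{BBV} lets each point have its own threshold. A nonempty set
$C\subseteq Y$ is \textit{strictly separated in $Y$} if $\rho(x,y)<\rho(x,z)$ for
all $x,y\in C$ and $z\in Y\setminus C$. Such clusters can be recovered after the
distances are replaced with mutual ranks, an idea that goes back to
\cite{GowdaKrishna}. Let:
\[
R_x(y)=|\{z\in\X:\rho(x,z)<\rho(x,y)\}|,\qquad
\rho^*(x,y)=\max\{R_x(y),R_y(x)\}.
\]
The semimetric $\rho^*$ has no parameters and takes $O(n^2\log n)$ time to
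compute.

\begin{theorem}\label{thm:rank}
Let $\triangle$ be as in Theorem~\ref{thm:suf} with $m_0=1$, and let the
dendrogram be built from $\rho^*$. There is a constant $K'=K'(p,q)$ such that
$\err(C)\le K'|B|$ for every $B$ and every $C$ that is strictly separated in
$\X\setminus B$ with respect to $\rho$.
\end{theorem}

\begin{proof}
Let $s=|C|$, $b=|B|$, and $t=s-1$. Call a pair \textit{long} if its
$\rho^*$-distance exceeds $t$. For $x\in C$ and $z\notin C\cup B$, we have
$R_x(z)\ge s$, so all such pairs are long. If $\X$ is sorted by the distance from
$x\in C$, then the first $s$ points have $R_x\le t$, and so they belong to
$C\cup B$. Hence, at most $b$ points $y\in C$ have $R_x(y)>t$. It follows that
$C$ contains at most $sb$ long pairs.

Put $\mu=\sqrt{2-2p}$, $\sigma=\sqrt{(1+q)/2}$, $\delta=(1-\mu)(1-\sigma)$, and
$E=H_\delta(B)$. If $|E|\ge s/2$, then $\err(C)\le s\le2b/\delta$. Otherwise, let
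$N_1,\dots,N_k$ be the clusters of $\cut_t$ that meet $C\setminus E$. Let
$s_i=|N_i\cap C|$, where $s_1$ is the greatest, and $\bar s=\sum_is_i>s/2$. The
derivation of \eqref{eq:good} did not use the distances within $C$. Thus,
$N_i\setminus E\subseteq C$ and $s_i>\sigma|N_i|$.

For $i\ne j$, we have $d_\triangle(N_i,N_j)>t$. By \eqref{eq:sandwich}, fewer
than $q|N_i||N_j|<(q/\sigma^2)s_is_j$ pairs in $N_i\times N_j$ are not long.
Counting the long pairs within $C$, with $\xi=1-q/\sigma^2>0$, we obtain:
\[
sb\ge\xi\sum_{i<j}s_is_j\ge\frac\xi2\,\bar s(\bar s-s_1)
\ge\frac\xi4\,s(\bar s-s_1).
\]
The node $N_1$ therefore gives $\err(C)\le|E|+\bar s-s_1\le b/\delta+4b/\xi$.
We can take $K'=2/\delta+4/\xi$.
\end{proof}

Unlike in Theorem~\ref{thm:suf}, the misplaced points may now depend on $C$.

\subsection{Clusters Separated by a Margin}

Definition~\ref{def:resistant} allows the gap around a cluster to be arbitrarily
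narrow. For the average linkage in metric spaces, this turns out to be the only
reason for its failure.

\begin{theorem}\label{thm:average}
For every $\lambda>1$, there is $K(\lambda)$ such that the average linkage has
the following property. For every metric dataset and every $B\subseteq\X$, there
is $E\supseteq B$ with $|E|\le K(\lambda)|B|$ such that, whenever
$C\subseteq\X\setminus B$, $C\not\subseteq E$, and $t>0$ satisfy:
\[
\rho(x,y)\le t\quad\text{and}\quad\rho(x,z)\ge\lambda t
\qquad\text{for all }x,y\in C,\ z\notin C\cup B,
\]
some node $N$ has $N\setminus E=C\setminus E$.
\end{theorem}

\begin{proof}
Fix $1<\tau<\lambda'<\lambda$ and a positive integer $J$ with
$\tau/J\le(\lambda'-\tau)/8$. Choose $\delta>0$ so small that
$\varepsilon=2J\delta$ fulfils:
\[
\varepsilon<\tfrac12,\qquad\lambda(1-\varepsilon)^2\ge\lambda',\qquad
1+8\tau\varepsilon\le\tau.
\]
Let $E_0=B$, $E_{j+1}=H_\delta(E_j)$, and $E=E_J$, so that
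$|E|\le\delta^{-J}|B|$. This set does not depend on $C$ or $t$. After rescaling,
we can assume that $t=1$. Put $D=\X\setminus(C\cup B)$ and $t_j=j\tau/J$.

For $j=0,\dots,J$, we shall split $\X$ into sets $A_j,A'_j,B_j$, each a union of
clusters of $\cut_{t_j}$, so that:
\begin{enumerate}
\item[(1)] $B_j\subseteq E_j$, $C\setminus E_j\subseteq A_j$, and
$D\setminus E_j\subseteq A'_j$;
\item[(2)] each $N\in\cut_{t_j}$ has $|N\setminus C|\le2j\delta|N|$ if
$N\subseteq A_j$, and $|N\setminus D|\le2j\delta|N|$ if $N\subseteq A'_j$.
\end{enumerate}
As $\cut_0$ consists of singletons, we can start with $C,D,B$.

Given the $j$-th split, consider a merge of $U$ and $V$ below $t_{j+1}$. Let
$\pi$ be the fraction of the pairs in $U\times V$ that cross between $A_j$ and
$A'_j$. If the merge is below $t_j$, then $\pi=0$. Otherwise, $d(U,V)$ is a
size-weighted mean of the distances between some clusters of $\cut_{t_j}$. They
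all exceed $t_j$, and by (2), those between $A_j$ and $A'_j$ are at least
$\lambda(1-\varepsilon)^2\ge\lambda'$. Hence,
$t_j+\pi(\lambda'-t_j)\le t_{j+1}$, which gives $\pi\le1/8$.

Lemma~\ref{lem:minority} thus applies with $\mu=1/2$. Let $A_{j+1}$ be the union
of the clusters of $\cut_{t_{j+1}}$ that meet $A_j\setminus H_\delta(B_j)$.
Define $A'_{j+1}$ in the same way, and let $B_{j+1}$ be the rest of $\X$. By the
lemma, $A_{j+1}$ and $A'_{j+1}$ are disjoint. Property (1) follows from
$B_j\subseteq H_\delta(B_j)\subseteq E_{j+1}$. Property (2) follows from
\eqref{eq:pure}, which here reads $|N\setminus A_j|<2\delta|N|$, and similarly
for $A'_j$.

By (1), $A_J\setminus E=C\setminus E$. It remains to show that $A_J$ is a single
cluster of $\cut_\tau$. Write $\rho(x,C)=\min_{y\in C}\rho(x,y)$. We claim that
every node $N$ below $\tau$ with $|N\cap C|\ge|N|/2$ satisfies:
\begin{equation}\label{eq:mass}
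\sum_{x\in N}\rho(x,C)\le4\tau|N\setminus C|.
\end{equation}
This is clear for singletons. If $N$ is formed from $U$ and $V$, then one of
them, say $U$, has at least half of its points in $C$, and so it satisfies
\eqref{eq:mass} by induction. If the same is true of $V$, we add the two
inequalities. Otherwise:
\[
\frac{|U|}2\sum_{x\in V}\rho(x,C)\le\sum_{y\in U\cap C}\sum_{x\in V}\rho(x,y)
\le\tau|U||V|,
\]
so the contribution of $V$ is at most $2\tau|V|\le4\tau|V\setminus C|$. This
proves \eqref{eq:mass}.

By (2), \eqref{eq:mass}, and the triangle inequality, two distinct clusters
$N,N'\in\cut_\tau$ within $A_J$ would have
$d(N,N')\le4\tau\varepsilon+1+4\tau\varepsilon\le\tau$, which is impossible.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nec}(ii) implies that $K(\lambda)\to\infty$ as $\lambda\to1$.

No margin helps the single or the complete linkage, even on the real line. Put
very tight groups of $s$ points at $\pm1$ and $\pm2^k$, and let $C$ consist of
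the two inner groups. For the complete linkage, add outliers at $\pm2^j$ for
$0<j<k$. For the single linkage, add them at all the integers $j$ with
$1<|j|<2^k$. Both half-lines are then assembled before they are joined. Hence,
$\err(C)\ge s$, although $|B|$ does not depend on $s$.

The $1/2$-quantile linkage depends only on the order of the distances. In its
counterexample, we may thus move the nonpositive values of
Lemma~\ref{lem:realise} to just above $1$, and the positive ones to just below
$2$, keeping their order. The result is a metric, in which one outlier breaks
this linkage at any given margin $\lambda<2$. In this setting, the median is less
robust than the mean.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that an OWA-based linkage with a span resists arbitrary outliers
exactly when, for large clusters, it discards a fixed fraction above one half of
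the pairwise distances from below and a fixed positive fraction from above.
Together with the no-inversion condition of \cite{GCJB}, this singles out the
upper quantiles. No update formula of the Lance--Williams type is resistant.

Some questions remain open. We know the loss per outlier only up to a constant
factor: for the upper quartile, the best $K$ lies between $4.5$ and $26$. Its
exact value would identify the most resistant quantile. The counterexamples in
Sections~\ref{sec:owa} and~\ref{sec:lw} are high-dimensional, and more linkages
may be resistant in a fixed dimension. It would also be interesting to find all
the weighting triangles that share the property in Theorem~\ref{thm:average}, and
to extend the characterisation to the three-stage linkages of
\cite{CenaGagolewski}.

\begin{thebibliography}{99}

\bibitem{Ackerman}
M.~Ackerman, S.~Ben-David, D.~Loker, S.~Sabato, Clustering oligarchies,
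in: Proc. AISTATS, 2013.

\bibitem{BBV}
M.-F.~Balcan, A.~Blum, S.~Vempala, A discriminative framework for clustering via
similarity functions, in: Proc. STOC, 2008, pp.~671--680.

\bibitem{BalcanLiang}
M.-F.~Balcan, Y.~Liang, Clustering under perturbation resilience,
arXiv:1112.0826.

\bibitem{BLG}
M.-F.~Balcan, Y.~Liang, P.~Gupta, Robust hierarchical clustering,
Journal of Machine Learning Research 15 (2014) 4011--4051.

\bibitem{CenaGagolewski}
A.~Cena, M.~Gagolewski, Genie+OWA: Robustifying hierarchical clustering with
OWA-based linkages, Information Sciences 520 (2020) 324--336.

\bibitem{ChaudhuriDasgupta}
K.~Chaudhuri, S.~Dasgupta, Rates of convergence for the cluster tree,
in: Advances in Neural Information Processing Systems 23, 2010.

\bibitem{ChenVanNess}
Z.~Chen, J.~W.~Van Ness, Space-conserving agglomerative algorithms,
Journal of Classification 13 (1996) 157--168.

\bibitem{DayEdelsbrunner}
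W.~H.~E.~Day, H.~Edelsbrunner, Investigation of proportional link linkage
clustering methods, Journal of Classification 2 (1985) 239--254.

\bibitem{Dreveton}
M.~Dreveton, M.~Grossglauser, D.~Kuroda, P.~Thiran, Hierarchical linkage
clustering beyond binary trees and ultrametrics, arXiv:2511.18056.

\bibitem{FisherVanNess}
L.~Fisher, J.~W.~Van Ness, Admissible clustering procedures,
Biometrika 58 (1971) 91--104.

\bibitem{Genie}
M.~Gagolewski, M.~Bartoszuk, A.~Cena, Genie: A new, fast, and outlier-resistant
hierarchical clustering algorithm, Information Sciences 363 (2016) 8--23.

\bibitem{GCJB}
M.~Gagolewski, A.~Cena, S.~James, G.~Beliakov, Hierarchical clustering with
OWA-based linkages, the Lance--Williams formula, and dendrogram inversions,
Fuzzy Sets and Systems 473 (2023) 108740.

\bibitem{GowdaKrishna}
K.~C.~Gowda, G.~Krishna, Agglomerative clustering using the concept of mutual
nearest neighbourhood, Pattern Recognition 10 (1978) 105--112.

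\bibitem{Hennig}
C.~Hennig, Dissolution point and isolation robustness: Robustness criteria for
general cluster analysis methods, Journal of Multivariate Analysis 99 (2008)
1154--1176.

\bibitem{Klutchnikoff}
N.~Klutchnikoff, A.~Poterie, L.~Rouvi\`ere, Statistical analysis of a
hierarchical clustering algorithm with outliers, arXiv:2203.09781.

\bibitem{LanceWilliams}
G.~N.~Lance, W.~T.~Williams, A general theory of classificatory sorting
strategies: 1.~Hierarchical systems, The Computer Journal 9 (1967) 373--380.

\bibitem{Lemin}
A.~J.~Lemin, Isometric imbedding of isosceles (non-Archimedean) spaces in
Euclidean spaces, Soviet Mathematics Doklady 32 (1985) 740--744.

\bibitem{Mullner}
D.~M\"ullner, Modern hierarchical, agglomerative clustering algorithms,
arXiv:1109.2378.

\bibitem{Yager1988}
R.~R.~Yager, On ordered weighted averaging aggregation operators in multicriteria
decisionmaking, IEEE Transactions on Systems, Man, and Cybernetics 18 (1988)
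183--190.

\bibitem{Yager2000}
R.~R.~Yager, Intelligent control of the hierarchical agglomerative clustering
process, IEEE Transactions on Systems, Man, and Cybernetics, Part B 30 (2000)
835--845.

\end{thebibliography}

\end{document}
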